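\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\PUPE}{\mathrm{PUPE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Subset Recovery Below Capacity in Many-Access Gaussian Channels: Polynomial-Time Codes with the Optimal Exponent, and Second-Order Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly random set of $\lfloor\beta n\rfloor$ codewords is chosen from a shared codebook of $\lfloor n^d\rfloor$ points on the sphere of radius $\sqrt{nP}$, and their sum is observed in standard Gaussian noise. Here $\beta,P>0$ and $d>2$ are fixed, $n\to\infty$, and $\lambda=2\beta(d-1)$ is the load. Mirhosseini recently reported the per-user error exponent $P/4$ for an exhaustive search stage in this model. For every $\lambda<1$, we design a spherical codebook and a polynomial-time decoder whose overall error exponent is $P/4$. No scheme has a larger exponent, and none attains $P/4$ when $\lambda\ge1$. We also find the order of the next term. For $\lambda<1$, the least possible per-user error probability is $\exp(-nP/4+\Theta(\sqrt n))$, while maximum-likelihood decoding of a typical codebook of independent uniform points gives $\exp(-nP/4+(P/2+o(1))\sqrt{dn\log n})$. The polynomial-time scheme achieves $\exp(-nP/4+O(n^\theta))$ for any fixed $\theta\in[1/2,1)$ with $\theta>\lambda$. Its second-order term therefore has the optimal order when $\lambda<1/2$.
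\end{abstract}

\section{Introduction}

In unsourced random access, all devices use one codebook and the receiver reports only which messages were sent \cite{Polyanskiy}. In a many-access channel, the number of devices grows with the blocklength \cite{Chen}. Mirhosseini \cite{Mir} combined the two settings, with $\beta n$ active users and $n^d$ independent uniform codewords on a sphere. The decoder in \cite{Mir} first discards the codewords outside a cap slightly larger than a hemisphere. It then runs a maximum-likelihood (ML) search. The main result, \cite[Theorem 7]{Mir}, states that the per-user error probability ($\PUPE$) of this search has exponent $P/4$. The search examines $\exp(\Theta(n\log n))$ subsets. The pre-filtering error is only shown to vanish, so no exponent follows for the decoder as a whole.

We show that a designed spherical codebook makes the search unnecessary, and we find the order of the term that follows the exponent. Fix $\beta,P>0$ and $d>2$, assume that the transmitted messages are distinct and uniformly chosen, and put $\lambda=2\beta(d-1)$.
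\begin{itemize}
\item For $\lambda<1$ and fixed $\theta\in[1/2,1)$ with $\theta>\lambda$, a decoder using $O(n^{d+1}\log n)$ operations achieves $\log\PUPE\le-nP/4+O(n^\theta)$ on our codebook, with all stages counted (Theorem \ref{main}). Neither the exponent nor the range of loads can be improved, at any complexity (Theorem \ref{converse}).
\item For $\lambda<1$, the optimum over spherical codebooks and decoders is $\log\PUPE=-nP/4+\Theta(\sqrt n)$. The second term is bounded on both sides in terms of optimal spherical codes (Theorem \ref{second}).
\item For $\lambda<1$, a typical codebook of the kind used in \cite{Mir} has second term $(P/2+o(1))\sqrt{dn\log n}$ under ML decoding (Theorem \ref{uniform}). When $\lambda<1/2$, our polynomial-time scheme is thus more reliable than any decoder for that codebook.
\end{itemize}

The value $P/4$ is Shannon's zero-rate exponent for a single user \cite{Shannon}. The threshold $\lambda=1$ for vanishing error is also known: for i.i.d.\ Gaussian codebooks it is the all-or-nothing threshold of Reeves, Xu and Zadik \cite{RXZ}. Their decoder is exhaustive, and they raise the problem of efficient decoding near the threshold. We do not solve that problem for Gaussian codebooks, since we choose the codebook. Fast sparse recovery with designed matrices is studied in \cite{Li}, and with very small failure probability in \cite{Gilbert}. Those works concern orders of growth rather than the exact exponent.

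Our construction uses several known devices. Resolving small collisions with BCH-type signatures follows Ordentlich and Polyanskiy \cite{OP}. Assembling messages from short lists is the idea of coded compressed sensing \cite{CCS}, in the list-recovery form of \cite{ARF}. The correction steps adapt expander decoding \cite{SS,Berinde} and iterative thresholding \cite{BD}. Our contribution is to arrange these devices so that they spend a vanishing fraction of the energy, work at every load below capacity, and leave a bounded number of errors except with probability far below $e^{-nP/4}$.

\emph{Notations}: Logarithms are natural, $[M]=\{1,\dots,M\}$, and $U\triangle V$ is the symmetric difference. The standard basis vectors are $e_i$, and $Q$ is the Gaussian tail function. Implied constants may depend on $\beta,d,P,\theta$, and all statements concern sufficiently large $n$. ``With high probability'' means with probability $1-o(1)$ over the draw of the codebook. An operation is an arithmetic operation, comparison or rounding on real numbers.

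\section{System Model}

Fix $\beta,P>0$ and $d>2$. Let $K=\lfloor\beta n\rfloor$, $M=\lfloor n^d\rfloor$ and $\lambda=2\beta(d-1)$. A codebook $\mathcal C=(x_a)_{a\in[M]}$ consists of vectors in $\mathbb R^n$ with $\|x_a\|^2=nP$. We write $s_a=x_a/\sqrt{nP}$ and $x_U=\sum_{a\in U}x_a$. In the \emph{uniform codebook}, the $s_a$ are independent and uniform on the unit sphere.

The transmitted set $S$ is uniform among the $K$-subsets of $[M]$. Thus, as in the subset recovery problem of \cite{Mir}, message collisions are excluded. The receiver observes
\begin{equation}
Y=x_S+Z,\qquad Z\sim\mathcal N(0,I_n),
\end{equation}
where $S$, $Z$ and $\mathcal C$ are independent. It returns a $K$-subset $\hat S$. For a fixed codebook, define
\[
\PUPE=\frac{\E|S\setminus\hat S|}{K},\qquad P_e=\Prob[\hat S\ne S].
\]
Then $P_e/K\le\PUPE\le P_e$. Let $\PUPE^*$ be the infimum over codebooks and decoders. Let $\PUPE_{ML}$ be the value for the decoder that minimizes $\|Y-x_U\|$ over all $K$-subsets $U$.

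Stirling's formula gives
\begin{equation}\label{entropy}
\log\binom MK=\frac\lambda2n\log n+\beta n\log\frac e\beta+o(n).
\end{equation}
The sum capacity is $\frac12\log(1+KP)\sim\frac12\log n$, so $\lambda$ is the limiting ratio of rate to capacity. Given a $K$-subset, the number of $K$-subsets obtained by replacing $\ell$ of its elements is $N_\ell=\binom K\ell\binom{M-K}\ell\le(2e)^K(M/K)^\ell$. Hence, uniformly in $0\le\ell\le K$,
\begin{equation}\label{count}
\log N_\ell\le(d-1)\ell\log n+O(n).
\end{equation}

\section{Limits on Correlation and Load}

\begin{defn}(\textit{Maximal correlation}):
Let $\rho(\mathcal C)=\max_{a\ne b}\ip{s_a}{s_b}$. Let $\rho(n,N)$ be the minimum of this quantity over all families of $N$ unit vectors in $\mathbb R^n$.
\end{defn}

\begin{thm}(\textit{Weil's Theorem}) \cite{Weil}
If $p$ is prime and $f\in\mathbb F_p[X]$ has $1\le\deg f<p$, then
\[
\Big|\sum_{t\in\mathbb F_p}e^{2\pi if(t)/p}\Big|\le(\deg f-1)\sqrt p.
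\]
\end{thm}

Let $p>d+1$, and let $f$ range over the polynomials of degree at most $\lfloor d\rfloor+1$ with $f(0)=0$. The \emph{Weil vectors} $p^{-1/2}(e^{2\pi if(t)/p})_t\in\mathbb C^p=\mathbb R^{2p}$ are then $p^{\lfloor d\rfloor+1}$ unit vectors. Their pairwise inner products are at most $d/\sqrt p$ in absolute value. The next bounds are classical \cite{DGS,Lev}, and we include their short proof.

\begin{thm}\label{packing}
If $N=n^{d+o(1)}$, then
\[
1-o(1)\le\sqrt n\,\rho(n,N)\le\sqrt2\,d+o(1).
\]
\end{thm}
\begin{proof}
For the upper bound, take Weil vectors with $p$ the largest prime at most $n/2$.

For the lower bound, the Gegenbauer polynomials $G_1=t$, $G_2=t^2-1/n$ and $G_3=t^3-3t/(n+2)$ satisfy $\sum_{a,b}G_j(\ip{s_a}{s_b})\ge0$ for all unit vectors $s_a$ \cite{DGS}. Fix $0<c<1$, put $\alpha=n^{-1/2}$, and let $f(t)=(t-c\alpha)(t+\alpha)^2$. Then
\begin{align*}
f={}&G_3+(2-c)\alpha G_2\\
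&+\Big(\frac3{n+2}+\frac{1-2c}n\Big)G_1+2(1-c)\alpha^3,
\end{align*}
with nonnegative coefficients. If the maximal correlation is at most $c\alpha$, then $f(\ip{s_a}{s_b})\le0$ for $a\ne b$. Summing over all $a,b$ gives $2(1-c)\alpha^3N^2\le Nf(1)\le4N$. Thus $N=O(n^{3/2})$, a contradiction.
\end{proof}

\begin{thm}\label{converse}
Every codebook and decoder satisfy
\begin{equation}\label{pair}
\log\PUPE\ge-\frac{nP}4\big(1-\rho(\mathcal C)\big)-O(\log n).
\end{equation}
In particular, no exponent exceeds $P/4$. If $\lambda>1$, then $\PUPE^*\ge1-1/\lambda-o(1)$. If $\lambda=1$, then
\[
\limsup_{n\to\infty}-\frac1n\log\PUPE^*\le\frac{\beta P}2<\frac P4.
\]
\end{thm}

The first bound comes from exchanging the two closest codewords. The others use Fano's inequality, with a change of noise variance when $\lambda=1$. The proof is in Appendix \ref{appA}.

The relevant range is therefore $\beta<1/(2(d-1))$. The condition $\beta\le1/(2d)$ in \cite{Mir} is derived by counting ordered lists of messages, and it is not necessary for recovering a set.

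\section{Two-Stage Decoding}\label{scheme}

Assume $\lambda<1$, and fix $\theta\in[1/2,1)$ with $\theta>\lambda$. Choose $\epsilon\in(0,1/4)$ such that
\begin{equation}\label{eps}
(1-\epsilon)^3(1-4\epsilon)\theta>\lambda.
\end{equation}
We use four disjoint blocks of coordinates, indicated by superscripts. Block 1 has length $n_1=\lfloor(1-4\epsilon)n\rfloor$. Blocks 2, 3 and 4 each have length $m=\lfloor\epsilon n\rfloor$.

Capacity is logarithmic in the energy, so block 1 can carry the messages with energy only $n^\theta$ per user. Almost all the energy is then available for block 4, which determines the exponent. The pre-filtering stage produces sets $U_1,\dots,U_4\subseteq[M]$, one from each block. We aim for $|U_j\triangle S|\le k_j$, where
\begin{gather*}
k_1=\lceil3n/\sqrt T\rceil,\quad k_2=\lceil n^{4/5}\rceil,\quad k_3=\lceil n^{2/5}\rceil,\\
k_4=1+12C_0/P,\quad T=\lceil\sqrt{\log n}\rceil,\quad C_0=4P+2.
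\end{gather*}
Let $\mathcal G=\{\|Z\|^2\le C_0n\}$. Since $\E e^{\|Z\|^2/4}=2^{n/2}$,
\begin{equation}\label{noise}
\Prob[\mathcal G^c]\le e^{-nP}.
\end{equation}

\emph{Block 1: power sums.} Put
\[
D=\lfloor(1-\epsilon)Tn_1/K\rfloor,\qquad q_0=n^{(1-\epsilon)\theta/(2T)},
\]
and take a prime $q\in[q_0,2q_0]$. Then $D=\Theta(T)$ and $q>T$. For $v\in\mathbb F_q^*$, define the integer
\[
\psi(v)=\sum_{j=1}^T(v^j\bmod q)\,(Tq)^{j-1},
\]
with residues taken in $\{0,\dots,q-1\}$. Each message $a$ receives $D$ \emph{tags} $(i_{aj},v_{aj})\in[n_1]\times\mathbb F_q^*$. All tags are independent and uniform. Set
\[
x_a^{(1)}=T\sum_{j=1}^D\psi(v_{aj})\,e_{i_{aj}}.
\]
Its norm is at most $TD(Tq)^T=n^{(1-\epsilon)\theta/2+o(1)}$, so its energy is at most $n^\theta$.

For each coordinate $i$, the decoder rounds $Y_i^{(1)}/T$ and reduces the result modulo $(Tq)^T$. It treats the $T$ digits in base $Tq$, reduced modulo $q$, as the first $T$ power sums. Since $q>T$, Newton's identities turn them into a monic polynomial of degree $T$. Let $\mathcal L_i$ be its set of roots in $\mathbb F_q^*$, so that $|\mathcal L_i|\le T$ always. The set $U_1$ consists of the messages $a$ with $v_{aj}\in\mathcal L_{i_{aj}}$ for at least $(1-\epsilon)D$ indices $j$.

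\begin{thm}\label{block1}
With high probability, the tags are such that
\[
\Prob\big[\mathcal G,\ |U_1\triangle S|>k_1\big]\le e^{-nP}.
\]
\end{thm}

Losing a message requires losing more than $\epsilon D$ tags, and $D\to\infty$. Condition (\ref{eps}) makes the expected number of false messages at most $n^{1-\Omega(1)}$. The proof is in Appendix \ref{appB}.

\emph{Block 2: packed counters.} The remaining errors are too many for the restricted isometry bound used below, which handles only $O(n/\log n)$ of them. We bridge this gap by storing several small counters in each coordinate. Put
\[
B=2\lceil\log^2n\rceil+1,\quad r=\Big\lfloor\frac{\log n}{20\log B}\Big\rfloor,\quad D'=\lceil\log n\rceil.
\]
A \emph{counter} is a pair $(i,j)\in[m]\times\{0,\dots,r-1\}$. Fix $D'$ disjoint tables of $J=\lfloor mr/D'\rfloor$ counters each. For each message $a$, let $\Gamma(a)$ contain one uniform counter from each table, with all choices independent. Set
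\[
x_a^{(2)}=n^{1/8}\sum_{(i,j)\in\Gamma(a)}B^je_i.
\]
Its norm is at most $D'n^{1/8+1/20}$, so its energy is at most $\sqrt n\le n^\theta$.

Given a current set $U$, one round proceeds as follows. Round coordinate $i$ of $n^{-1/8}(Y^{(2)}-x_U^{(2)})$, and write the result modulo $B^r$ uniquely as $\sum_{j<r}\hat c_{ij}B^j$ with integers $|\hat c_{ij}|<B/2$. Then simultaneously change the membership in $U$ of every $a$ for which $\hat c_{ij}\ne0$ on more than half of $\Gamma(a)$. Starting from $U_1$, let $U_2$ be the result of $\lceil\log n\rceil$ rounds.

\begin{thm}\label{block2}
With high probability, the following holds simultaneously for all $S$, $U_1$ and noise vectors satisfying $\mathcal G$. If $|U_1\triangle S|\le k_1$, then $|U_2\triangle S|\le k_2$.
\end{thm}

The sets $\Gamma(a)$ form an expander. The number of counters spoiled by overflow is proportional to the current number of errors, so it shrinks as decoding proceeds. The proof is in Appendix \ref{appC}.

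\emph{Blocks 3 and 4: correlations.} Let the vectors $\phi_a^{(3)}$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. Let the $\phi_a^{(4)}$ be distinct Weil vectors for a prime $p\in[m/4,m/2]$, padded with zeros. For $j=3,4$, set $x_a^{(j)}=\sqrt{E_j}\,\phi_a^{(j)}$, where
\[
E_3=n^{2/3},\qquad E_4=nP-2n^\theta-E_3.
\]
A round on block $j$ replaces $U$ by
\begin{equation}\label{round}
\Big\{a:\ \big\langle x_a^{(j)},Y^{(j)}-x^{(j)}_{U\setminus\{a\}}\big\rangle>E_j/2\Big\}.
\end{equation}
Starting from $U_{j-1}$, let $U_j$ be the result of $\lceil\log n\rceil$ rounds.

\begin{thm}\label{block34}
With high probability, the following holds simultaneously for all $S$, $U_2$ and noise vectors satisfying $\mathcal G$. If $|U_2\triangle S|\le k_2$, then $|U_4\triangle S|\le k_4$.
\end{thm}

Each round divides the number of errors by eight and adds $O(n/E_j)$. The proof is in Appendix \ref{appD}.

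The four blocks have total energy at most $nP$. We use one remaining coordinate to bring each codeword to energy exactly $nP$, and set the others to zero.

\emph{Second stage.} Let $\tilde x_a$, $\tilde Y$ and $\tilde Z$ be the restrictions to blocks 3 and 4 together. The decoder computes the scores
\begin{equation}\label{score}
t_a=\big\langle\tilde x_a,\tilde Y-\tilde x_{U_4\setminus\{a\}}\big\rangle,\qquad a\in[M].
\end{equation}
It returns the $K$ messages with the largest scores, breaking ties by index. Every message is scored, so a message missed by the pre-filter can still be recovered.

\section{Per-User Error Probabilities}

\begin{thm}\label{main}
Let $\lambda<1$, and fix $\theta\in[1/2,1)$ with $\theta>\lambda$. The decoder of Section \ref{scheme} uses $O(nM\log n)$ operations. With high probability, the codebook of that section satisfies
\[
\PUPE\le P_e\le\exp\Big(-\frac{nP}4+O(n^\theta)\Big).
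\]
In particular, its error exponent is $P/4$. If $\lambda<1/2$, one may take $\theta=1/2$.
\end{thm}
\begin{proof}
Finding the lists by testing all field elements takes $n^{1+o(1)}$ operations, and forming $U_1$ takes $O(MDT)$. Each of the $3\lceil\log n\rceil$ later rounds takes $O(nM)$ operations, as does the second stage.

By Hoeffding's inequality, $|\ip{\phi_a^{(3)}}{\phi_b^{(3)}}|\le n^{-1/3}$ for all $a\ne b$, except with probability at most $M^2\exp(-mn^{-2/3}/2)=o(1)$. Fix a codebook with this property and those of Theorems \ref{block1}--\ref{block34}. Then $\|\tilde x_a\|^2=E\triangleq nP-2n^\theta$, and for $a\ne b$,
\[
|\ip{\tilde x_a}{\tilde x_b}|\le\kappa\triangleq n^{1/3}+E_4d/\sqrt p=O(\sqrt n).
\]
By (\ref{noise}) and Theorems \ref{block1}--\ref{block34},
\[
\Prob\big[|U_4\triangle S|>k_4\big]\le2e^{-nP}.
\]
When $|U_4\triangle S|\le k_4$, every score in (\ref{score}) satisfies
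\[
\big|t_a-E\,\mathbf 1\{a\in S\}-\ip{\tilde x_a}{\tilde Z}\big|\le k_4\kappa.
\]
An error requires $t_b\ge t_a$ for some $a\in S$ and $b\notin S$, and hence
\begin{equation}\label{swap}
\ip{\tilde x_b-\tilde x_a}{\tilde Z}\ge E-2k_4\kappa.
\end{equation}
The event (\ref{swap}) does not involve $U_4$, so we can bound its probability without conditioning on the pre-filter. Its left side is centered Gaussian with variance at most $2(E+\kappa)$. Therefore
\begin{align*}
P_e&\le2e^{-nP}+KM\exp\Big(-\frac{(E-2k_4\kappa)^2}{4(E+\kappa)}\Big)\\
&\le\exp\big(-E/4+O(\sqrt n)\big).
\end{align*}
This is the stated bound. Theorem \ref{converse} shows that the exponent is exactly $P/4$.
\end{proof}

We next study the best possible second-order term. The following lemma gives conditions under which (\ref{pair}) is tight. Put $L=\lceil\log^3n\rceil$.

\begin{lemma}\label{ml}
Let $\lambda<1$, and suppose that a random codebook has two properties.

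(i) With high probability, $|\ip{s_a}{s_b}|\le1/(8L)$ for all $a\ne b$.

(ii) Uniformly over $K$-subsets $U,V$ with $|U\setminus V|=\ell>L$,
\[
\E e^{-\|x_U-x_V\|^2/8}\le e^{O(n)}\Big(1+\frac{\ell P}{4\log^2n}\Big)^{-(n-1)/2}.
\]
Then, with high probability,
\[
\log\PUPE_{ML}=-\frac{nP}4\big(1-\rho(\mathcal C)\big)+O(\log n).
\]
\end{lemma}
\begin{proof}
The lower bound is (\ref{pair}). For the upper bound, the union bound over $K$-subsets gives
\[
P_e\le\E_S\sum_{V\ne S}e^{-\|x_S-x_V\|^2/8}.
\]
Group the terms by $\ell=|S\setminus V|$. Those with $\ell=1$ contribute at most $KMe^{-nP(1-\rho(\mathcal C))/4}$.

For $2\le\ell\le L$, the bound in (i) gives
\[
\|x_S-x_V\|^2\ge nP\Big(2\ell-\frac{4\ell^2}{8L}\Big)\ge\frac32\ell nP.
\]
These terms contribute at most $\sum_{\ell\ge2}(KMe^{-3nP/16})^\ell=e^{-3nP/8+o(n)}$.

For $\ell>L$, we average over the codebook using (\ref{count}) and (ii). If $\ell\le n/\log n$, the logarithm of the expected contribution is at most
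\[
O(n)-\frac{n-1}2\log\Big(1+\frac P4\log n\Big)=-\omega(n).
\]
If $\ell>n/\log n$, it is at most $\frac12(\lambda-1+o(1))n\log n$. Both estimates are uniform in $\ell$. By Markov's inequality, all terms with $\ell>L$ together contribute at most $e^{-nP}$ with high probability. Since $\rho(\mathcal C)=o(1)$ under (i), the bound for $\ell=1$ dominates.
\end{proof}

\begin{thm}\label{second}
Let $\lambda<1$ and $N=\lceil M\log^7n\rceil$. Then
\begin{align*}
\log\PUPE^*+\frac{nP}4&\ge\frac{nP}4\rho(n,M)-O(\log n),\\
\log\PUPE^*+\frac{nP}4&\le\frac{nP}4\rho(n-1,N)+o(\sqrt n).
\end{align*}
Consequently,
\[
\frac P4-o(1)\le\frac{\log\PUPE^*+nP/4}{\sqrt n}\le\frac{\sqrt2\,dP}4+o(1).
\]
\end{thm}
\begin{proof}
The first inequality follows from (\ref{pair}), and the consequence follows from Theorem \ref{packing}. It remains to prove the second inequality. An optimal spherical code may have different subsets with equal sums. We separate nearby subsets by deleting codewords, and distant subsets by a small random perturbation.

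Take $N$ unit vectors in $\mathbb R^{n-1}$ with maximal correlation $\rho_0=\rho(n-1,N)$. By Theorem \ref{packing}, $0<\rho_0=O(n^{-1/2})$. Put $\zeta=1/(10L)$, and join two vectors if their inner product is below $-\zeta$. If a vector has $t$ neighbors, their sum has norm at least $t\zeta$. Thus $t^2\zeta^2\le t+t^2\rho_0$, which gives $t\le2/\zeta^2=O(\log^6n)$. Greedy selection therefore yields $M$ of the vectors, $u_1,\dots,u_M$, with
\[
-\zeta\le\ip{u_a}{u_b}\le\rho_0\qquad(a\ne b).
\]

Let $\eta=1/\log n$ and $y_a=u_a+\eta g_a$, where the $g_a$ are independent $\mathcal N(0,I_{n-1}/(n-1))$ vectors. The Gaussian tail bound, Bernstein's inequality and a union bound show that, with high probability, all the quantities $\ip{u_a}{g_b}$ and $\ip{g_a}{g_b}-\mathbf 1\{a=b\}$ are $O(\sqrt{(\log n)/n})$. Condition on this event. For a deterministic $\delta=O((n\log n)^{-1/2})$ and all $a,b$, we then have
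\[
\big|\ip{y_a}{y_b}-\ip{u_a}{u_b}-\eta^2\mathbf 1\{a=b\}\big|\le\delta.
\]
Put $R^2=1+\eta^2+\delta$, so that $0\le R^2-\|y_a\|^2\le2\delta$. Define unit vectors in $\mathbb R^n$ by
\[
s_a=R^{-1}\Big(y_a,\sqrt{R^2-\|y_a\|^2}\Big).
\]
Their pairwise inner products lie in $[-\zeta-\delta,\rho_0+3\delta]$. This proves (i) of Lemma \ref{ml}.

Let $|U\setminus V|=\ell$. The first $n-1$ coordinates of $x_U-x_V$ form the vector
\[
W=\frac{\sqrt{nP}}R\Big(\sum_{a\in U}y_a-\sum_{a\in V}y_a\Big).
\]
Before conditioning, $W$ is Gaussian with covariance $\sigma^2I_{n-1}$, where $\sigma^2\ge\ell P\eta^2$. Whatever its mean, $\E e^{-\|W\|^2/8}\le(1+\sigma^2/4)^{-(n-1)/2}$. Conditioning multiplies this bound by at most two, so (ii) holds.

Lemma \ref{ml} now gives a codebook whose $\log\PUPE_{ML}$ is at most $-\frac{nP}4(1-\rho_0-3\delta)+O(\log n)$. Since $n\delta=o(\sqrt n)$, the proof is complete.
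\end{proof}

\textit{Remark 1}. The proofs of Theorem \ref{packing}, (\ref{pair}), Lemma \ref{ml} and Theorem \ref{second} need only $d>3/2$. If $n-1=4^j$ with $j\ge2$, the Kerdock code \cite{Kerdock} gives $(n-1)^2$ unit vectors in $\mathbb R^{n-1}$ with maximal correlation $(n-1)^{-1/2}$. Along these blocklengths, for $3/2<d<2$ and $\lambda<1$, the two bounds meet:
\[
\log\PUPE^*=-nP/4+(P/4+o(1))\sqrt n.
\]

\begin{thm}\label{uniform}
Let $\lambda<1$. For the uniform codebook,
\[
\frac{\log\PUPE_{ML}+nP/4}{\sqrt{dn\log n}}\longrightarrow\frac P2
\]
in probability. With high probability, no other decoder lowers $\log\PUPE$ by more than $O(\log n)$.
\end{thm}
\begin{proof}
We first recall the extreme-angle calculation, which is treated in detail in \cite{CFJ}. An inner product $\ip{s_a}{s_b}$ has density $c_n(1-t^2)^{(n-3)/2}$ with $c_n=\Theta(\sqrt n)$. For fixed $c>0$, this gives
\[
\Prob\big[\ip{s_a}{s_b}\ge\sqrt{c(\log n)/n}\big]=n^{-c/2+o(1)}.
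\]
The $\binom M2=n^{2d+o(1)}$ inner products are symmetric and, by rotation invariance, pairwise independent. The union bound for $c>4d$ and Chebyshev's inequality for $c<4d$ show that $\rho(\mathcal C)\sqrt{n/(d\log n)}\to2$ in probability. The same union bound proves (i) of Lemma \ref{ml}.

For (ii), let $\Delta=x_U-x_V$. Take independent $\xi_a\ge0$ with $n\xi_a^2\sim\chi^2_n$, independent of the codebook. Form $\Delta'$ from $\Delta$ by replacing each $x_a$ with $\xi_ax_a$. Then $\Delta'\sim\mathcal N(0,2\ell PI_n)$. We have $\E\xi_a\le1$, and $\mathrm{Var}(\xi_a)\le1/n$ by the Gaussian Poincar\'e inequality. Hence
\[
\E\big[\|\Delta'\|^2\mid\mathcal C\big]\le\|\Delta\|^2+2\ell P.
\]
By Jensen's inequality,
\[
\E e^{-\|\Delta\|^2/8}\le e^{\ell P/4}\E e^{-\|\Delta'\|^2/8}=\frac{e^{\ell P/4}}{(1+\ell P/2)^{n/2}}.
\]
This proves (ii). Both claims now follow from Lemma \ref{ml} and (\ref{pair}).
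\end{proof}

\textit{Remark 2}. Typical and average random codebooks can have different exponents \cite{BF}, and they do here. For fixed $t\in(0,1)$, the event $\ip{s_1}{s_2}\ge t$ has probability $(1-t^2)^{n/2+o(n)}$. By (\ref{pair}), the average of $\PUPE$ over uniform codebooks has exponent at most
\[
\inf_{0<t<1}\Big\{\frac P4(1-t)-\frac12\log(1-t^2)\Big\}<\frac P4.
\]
The calculation in \cite{Mir} averages over codebooks, but its equation (44) shows only that the atypical contribution tends to zero. Theorem \ref{uniform} establishes the exponent $P/4$ for typical codebooks. None of our proofs relies on \cite{Mir}.

\section{Conclusion}

For fixed $\beta,P>0$ and $d>2$, a uniformly random subset can be recovered with error exponent $P/4$ exactly when $2\beta(d-1)<1$. Throughout this range, a designed spherical codebook attains that exponent with polynomial-time decoding. The optimal second-order term has order $\sqrt n$, and the uniform codebook exceeds it by a factor of order $\sqrt{\log n}$.

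Two questions remain open. Our efficient scheme reaches order $\sqrt n$ only for $\lambda<1/2$, because block 1 needs more energy at higher loads. Also, for $d>2$ we bound the constant in front of $\sqrt n$ but do not determine it. The results are asymptotic, and the construction as analyzed needs very large blocklengths.

\appendices

\section{Proof of Theorem \ref{converse}}\label{appA}

\begin{proof}
Let $a,b$ attain $\rho(\mathcal C)$, and put $t=\|x_a-x_b\|/2$. Then $t^2/2=nP(1-\rho(\mathcal C))/4$. For each $(K-1)$-subset $U$ of $[M]\setminus\{a,b\}$, the error probabilities given $S=U\cup\{a\}$ and $S=U\cup\{b\}$ sum to at least $2Q(t)$. These pairs of hypotheses are disjoint, so
\[
\PUPE\ge\frac{2Q(t)}K\,\frac{\binom{M-2}{K-1}}{\binom MK}\ge\frac{Q(t)}M.
\]
Since $t=O(\sqrt n)$, we have $\log Q(t)\ge-t^2/2-O(\log n)$. This proves (\ref{pair}). Theorem \ref{packing} gives $\rho(\mathcal C)>0$, so no exponent exceeds $P/4$.

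Now let $Y_\sigma=x_S+\sigma Z$. The variance formula for sampling without replacement gives $\E\|x_S-\E x_S\|^2\le KnP$. By the Gaussian maximum-entropy bound,
\begin{equation}\label{equiv}
H(S\mid Y_\sigma)\ge\log\binom MK-\frac n2\log\Big(1+\frac{KP}{\sigma^2}\Big).
\end{equation}

Suppose $\lambda>1$, and take $\sigma=1$. By (\ref{entropy}), the right side is $\frac{\lambda-1}2n\log n+O(n)$. Given $\hat S$, we can describe $S$ by $\ell=|S\setminus\hat S|$ and one of $N_\ell$ choices. Thus (\ref{count}) gives
\[
H(S\mid Y)\le\PUPE\cdot\frac\lambda2n\log n+O(n).
\]
Comparing the two bounds proves $\PUPE\ge1-1/\lambda-o(1)$.

Suppose $\lambda=1$. Then $\beta<1/2$ because $d>2$. Take $\sigma^2=\max\{1,\beta P\}$. By (\ref{entropy}) and (\ref{equiv}), $H(S\mid Y_\sigma)\ge\beta n$. Fano's inequality shows that any decoder applied to $Y_\sigma$ fails with probability $\Omega(1/\log n)$. If $\sigma=1$, the exponent is zero.

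Otherwise $\sigma^2=\beta P>1$. By Chebyshev's inequality, restricting the failure event to noise vectors $z$ with $\|z\|^2\le\sigma^2(n+n^{2/3})$ removes probability at most $2n^{-1/3}$. On such vectors, the ratio of the $\mathcal N(0,I_n)$ density to the $\mathcal N(0,\sigma^2I_n)$ density is at least $e^{-\|z\|^2/2}\ge e^{-\beta Pn/2-o(n)}$. On the original channel, therefore, $\PUPE\ge P_e/K\ge e^{-\beta Pn/2-o(n)}$.
\end{proof}

\section{Proof of Theorem \ref{block1}}\label{appB}

\begin{proof}
Fix $S$, and let both the tags and the noise be random. Call a coordinate \emph{overloaded} if it holds more than $T$ of the $KD$ transmitted tags. Call it \emph{noisy} if $|Z_i^{(1)}|\ge T/2$.

Suppose that coordinate $i$ is neither, and that its transmitted tags have values $v_1,\dots,v_t$, with repetitions allowed. Rounding recovers $\sum_j\psi(v_j)$. There are no carries, since $t(q-1)<Tq$. The decoder thus obtains the first $T$ power sums of these values, and its polynomial is $X^{T-t}\prod_j(X-v_j)$. All the values belong to $\mathcal L_i$.

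\emph{Missed messages.} Put $h=\epsilon Dn/\sqrt T=\Theta(n\sqrt T)$. If at least $h$ transmitted tags lie in overloaded coordinates, then some set $I\subseteq[n_1]$ holds at least $h_I=\max\{h,T|I|\}$ of them. For fixed $I$, this count is binomial with mean $KD|I|/n_1\le(1-\epsilon)h_I$. By the Chernoff bound, it reaches $h_I$ with probability at most
\[
\exp\big(h_I(\epsilon+\log(1-\epsilon))\big)\le e^{-\epsilon^2h/2}.
\]
The union over $I$ has probability at most $2^ne^{-\epsilon^2h/2}=e^{-\omega(n)}$.

On $\mathcal G$, at most $4C_0n/T^2$ coordinates are noisy. Those that are not overloaded hold at most $4C_0n/T\le h$ transmitted tags. A missed message has more than $\epsilon D$ tags in overloaded or noisy coordinates. So, on $\mathcal G$ and outside an event of probability $e^{-\omega(n)}$,
\[
|S\setminus U_1|\le\frac{2h}{\epsilon D}=\frac{2n}{\sqrt T}.
\]

\emph{False messages.} Condition on the transmitted tags and on $Z$. This fixes the lists. The messages outside $S$ now enter $U_1$ independently, each with probability at most
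\[
\nu=2^D\Big(\frac T{q-1}\Big)^{(1-\epsilon)D}.
\]
We have $D\sim(1-\epsilon)(1-4\epsilon)T/\beta$ and $D\log T=o(\log n)$. Therefore $\nu=n^{-\gamma+o(1)}$, where by (\ref{eps})
\[
\gamma=\frac{(1-\epsilon)^3(1-4\epsilon)\theta}{2\beta}>d-1.
\]
With $u=\lceil n/\sqrt T\rceil$, it follows that
\[
\Prob\big[|U_1\setminus S|\ge u\big]\le\Big(\frac{eM\nu}u\Big)^u=e^{-\Omega(u\log n)}=e^{-\omega(n)}.
\]

The event $\mathcal G\cap\{|U_1\triangle S|>k_1\}$ thus has probability $e^{-\omega(n)}$, uniformly in $S$. Averaging over $S$ and applying Markov's inequality to the tags completes the proof.
\end{proof}

\section{Proof of Theorem \ref{block2}}\label{appC}

\begin{proof}
\emph{Expansion.} Since $J=\Theta(n/\log\log n)$, we have $k_1/J\to0$. For a fixed set of $u\le2k_1$ messages, reveal its $D'u$ counters one at a time. Each repeats an earlier counter with conditional probability at most $2k_1/J$. The probability that some such set has at least $D'u/24$ repeats is at most
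\[
\sum_{u\ge1}\Big(M2^{D'}(2k_1/J)^{D'/24}\Big)^u=o(1),
\]
because $D'\ge\log n$. Assume that this does not occur. A counter chosen $t\ge2$ times accounts for at least $t/2$ repeats. Hence, for every set $A$ of at most $2k_1$ messages,
\begin{equation}\label{expand}
\sum_{a\in A}\Big|\Gamma(a)\cap\bigcup_{b\in A\setminus\{a\}}\Gamma(b)\Big|\le\frac{D'|A|}{12}.
\end{equation}

\emph{Misread counters.} Consider a round that starts at $U$. Put $W=U\triangle S$ and $z=\mathbf 1_S-\mathbf 1_U$, and suppose $w=|W|\le k_1$. The true counter values are
\[
c_{ij}=\sum_{a:\,(i,j)\in\Gamma(a)}z_a.
\]
Coordinate $i$ of the scaled residual equals $\sum_jc_{ij}B^j+n^{-1/8}Z_i^{(2)}$. All its counters are read correctly if $|Z_i^{(2)}|<n^{1/8}/2$ and $|c_{ij}|<B/2$ for every $j$.

On $\mathcal G$, the first condition fails in at most $4C_0n^{3/4}$ coordinates. Since $\sum_{i,j}|c_{ij}|\le D'w$, the second fails in at most $2D'w/B$ coordinates. As $r\le D'$, the set $F$ of misread counters satisfies
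\begin{equation}\label{misread}
\frac{|F|}{D'}\le\frac{2rw}B+4C_0n^{3/4}.
\end{equation}

\emph{Contraction.} Let $V$ be any set of at most $k_1$ messages whose membership is wrong after the round. If $a\in V$, then either $z_a\ne0$ and $a$ was not changed, or $z_a=0$ and it was. In both cases $\hat c_{ij}\ne z_a$ on at least half of $\Gamma(a)$.

Each such counter is shared with a message of $W\setminus\{a\}$ or lies in $F$. Counters that are not shared within $V\cup W$ are distinct for different $a$. Applying (\ref{expand}) to $V\cup W$ therefore gives
\[
\frac{D'|V|}2\le\frac{D'(|V|+w)}{12}+|F|.
\]
By (\ref{misread}) and $r/B\to0$,
\[
|V|\le\frac w5+\frac{12|F|}{5D'}\le\frac w4+10C_0n^{3/4}<k_1.
\]
There are thus fewer than $k_1$ wrong messages, and we may take $V$ to be all of them. The bound can then be iterated. After $\lceil\log n\rceil$ rounds, the number of errors is at most
\[
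k_14^{-\log n}+\tfrac{40}3C_0n^{3/4}\le k_2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{block34}}\label{appD}

\begin{proof}
For $j\in\{3,4\}$, let $\Phi$ be the matrix with columns $\phi_a^{(j)}$, and let $\Phi_A$ consist of the columns in $A$. We first check that, in operator norm,
\begin{equation}\label{rip}
\|\Phi_A^{\mathsf T}\Phi_A-I\|\le\tfrac18\quad\text{whenever }|A|\le2k_{j-1}.
\end{equation}
For $j=3$ we use \cite[Theorem 5.2]{BDDW}. It gives absolute constants $c_1,c_2>0$ with the following property. If $k\le c_1m/\log(M/k)$, then with probability at least $1-2e^{-c_2m}$, an $m\times M$ matrix of independent uniform $\pm m^{-1/2}$ entries satisfies the bound in (\ref{rip}) for all $|A|\le k$. This applies to $k=2k_2$. For $j=4$, the absolute row sums of $\Phi_A^{\mathsf T}\Phi_A-I$ are at most $2k_3d/\sqrt p=o(1)$, which gives (\ref{rip}).

Consider a round that starts at $U$, with $z=\mathbf 1_S-\mathbf 1_U$ and $w=|U\triangle S|\le k_{j-1}$. The inner product in (\ref{round}), divided by $E_j$, equals
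\[
\mathbf 1\{a\in S\}+\big((\Phi^{\mathsf T}\Phi-I)z\big)_a+E_j^{-1/2}\big(\Phi^{\mathsf T}Z^{(j)}\big)_a.
\]
If $a$ is wrong after the round, the sum of the last two terms has absolute value at least $1/2$. Let $V$ be any set of at most $k_{j-1}$ wrong messages. Apply (\ref{rip}) to $V\cup(U\triangle S)$ and to $V$. On $\mathcal G$, we obtain
\[
\frac{\sqrt{|V|}}2\le\frac{\sqrt w}8+\sqrt{\frac{9C_0n}{8E_j}}.
\]
Squaring and using $n/E_j=o(k_{j-1})$ gives
\[
|V|\le\frac w8+\frac{9C_0n}{E_j}<k_{j-1}.
\]
As in Appendix \ref{appC}, the bound holds for the set of all wrong messages and can be iterated. After $\lceil\log n\rceil$ rounds, at most $1+11C_0n/E_j$ errors remain. For $j=3$ this is $1+11C_0n^{1/3}\le k_3$, so the argument applies next to $j=4$. Since $E_4\sim nP$, the final number of errors is at most $k_4$.
\end{proof}

\end{document}
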